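\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bF}{\bar F}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Learning from No-Shows in the Secretary Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
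\maketitle

\begin{abstract}
In the secretary game of Li and Toda, an applicant attends an interview only if promised the job with probability at least $c\in(0,1)$, and interviewing every record holder hires the best of $N$ applicants with probability of order $N^{-c}$. We show that this power law can be avoided when abilities are i.i.d.\ from an unknown distribution that satisfies mild conditions. A descending cutoff strategy, which depends only on $N$ and $c$, guarantees success probability $\exp(-(\kappa+o(1))\sqrt{\log N})$ over distributions on $(0,1]$ with a given density bound, where $\kappa^2=-2(c+\log(1-c))$. The constant $\kappa$ is optimal among cutoff strategies, and the order $\sqrt{\log N}$ is optimal among all strategies. The same strategy guarantees $(1-c)^{(1+o(1))\log^*N}$ over a class of regular tails that includes the Pareto, lognormal, and exponential distributions, and an explicit power of $\log N$ over bounded densities that behave like a power at a finite endpoint. Both exponents are optimal among all strategies. For cutoff strategies, the power $N^{-c}$ returns exactly when the logarithm of the density bound outgrows $\log^2N$.
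\end{abstract}

\section{Introduction}

How much does it cost to find the best candidate when nobody will audition without a real chance of winning? \citet{LiToda} pose this question in the secretary problem. An administrator meets $N$ applicants in random order, decides on each one immediately, and wants to hire the best. Applicants know their own abilities. An interview reveals ability but costs the applicant a fraction $c$ of the value of the job, so anyone who attends must be accepted with probability at least $c$. Li and Toda study \emph{full learning}, under which an applicant attends if and only if they beat the current record. There are about $\log N$ records, and each may end the search. They prove (their Theorem 3) that the success probability $\pi_N^*$ of the best such strategy satisfies
\begin{equation}
\lim_{N\to\infty}N^c\pi_N^*=\frac{\e^{c-1}}{\Gamma(2-c)}.\label{eq:LT}
\end{equation}
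Thus any positive cost appears to turn the classical $1/\e$ into a power law.

The loss is due to learning. If the distribution of abilities were known, the administrator could offer the job to the first applicant in its top $1/N$ quantile and succeed with probability at least $1/\e$, whatever the cost. The question is therefore how cheaply she can locate the top of an unknown distribution.

In this paper we answer this question without changing the rules of the game. The starting point is that an applicant who stays away costs nothing, yet reveals that their ability is below the announced standard. Under our \emph{descending cutoff strategy}, the administrator announces a cutoff far above the record, lowers it after every no-show, and raises it again after every interview. The strategy uses no information about the distribution. When abilities are i.i.d., its worst-case success probability over three classes of distributions is as follows (Theorems \ref{thm:density} and \ref{thm:tail}).
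\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lc}
\hline
Class & Guarantee\\
\hline
Support in $(0,1]$, density at most $M$ & $\exp\bigl(-(\kappa+o(1))\sqrt{\log N}\bigr)$\\
Finite endpoint with tail index $\alpha\ge1$ & $(\log N)^{\log(1-c)/\log(1+\alpha)+o(1)}$\\
Regular tail (Pareto, lognormal, \dots) & $(1-c)^{(1+o(1))\log^*N}$\\
\hline
\end{tabular}
\end{center}
Here $\kappa=\sqrt{-2(c+\log(1-c))}$, and $\log^*N$ is the number of times the logarithm must be applied to $N$ to obtain a number at most 1. The classes are defined in Section \ref{sec:optimal}. In the last two rows no strategy has a better exponent. In the first row no cutoff strategy has a better exponent, and no strategy at all improves the exponent by more than a constant factor.

We also identify where the power law belongs. If the density bound $M$ grows with $N$ and $\log M/\log^2N\to\beta$, the best guarantee of a cutoff strategy is $N^{-\psi(\beta)+o(1)}$ for an explicit function $\psi$ (Theorem \ref{thm:power}). We have $\psi(\beta)<c$ for every finite $\beta$, and $\psi(\infty)=c$. To hold a cutoff strategy to the rate in \eqref{eq:LT}, the distribution must therefore be able to hide its best applicants on a scale far finer than any power of $1/N$.

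\subsection{Related literature}

The closest work is \citet{LiToda}. Besides \eqref{eq:LT}, they state that full learning is optimal among all equilibria (their Theorem 2). Their proof compares ignoring an applicant with interviewing the applicant whenever they set a record. It does not consider cutoffs strictly above the record, although the strategy space contains them. Since i.i.d.\ abilities make all rank orders equally likely, our results show that this assumption on beliefs does not suffice for the optimality of full learning. \citet{Buchbinder} study a different incentive problem, in which applicants care about their position in the order.

When interviews are free, numerical information is worth little. Complete knowledge of the distribution raises the limiting success probability only from $0.37$ to $0.58$ \citep{GilbertMosteller}. Without such knowledge the rank-based rule is minimax, even for uniform distributions with unknown endpoints \citep{Samuels}; see also \citet{Gnedin}. \citet{Gravin} ask how large the range of values must be to make numerical information useless, and Theorem \ref{thm:power} answers a question of that kind. With interview costs, numerical information changes the success probability by a factor $N^{c-o(1)}$.

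Two ideas in our strategy are borrowed. Searching with many cheap answers and a few expensive ones is the idea behind the $\log\log n$ regret bound of \citet{KleinbergLeighton} for posted prices against a fixed unknown valuation. Spreading effort over unknown scales with heavy-tailed weights is familiar from unbounded search \citep{BentleyYao}. Our problem differs because each answer comes from a new random applicant, and the target is a quantile that is exceeded only about once. \citet{HoeferSchewior} study threshold tests for a known distribution, and \citet{SotoValdevenito} give the administrator an ordinal oracle about future applicants. In neither model can a positive answer force a hire.

\section{Model}

The game is that of \citet{LiToda}, with abilities drawn independently from a common distribution. Throughout, $c\in(0,1)$ is fixed and
\[
q=1-c,\qquad \lambda=-\log(1-c),\qquad L=\log N.
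\]

\paragraph{Agents}
An administrator faces applicants $n=1,\dots,N$ in this order. Their abilities $\theta_n$ are i.i.d.\ with a continuous distribution $F$ on $(0,\infty)$. We write $\bF=1-F$.

\paragraph{Actions}
Applicant $n$ either attends the interview, producing output $y_n=\theta_n$, or stays away, producing $y_n=0$. The administrator then accepts the applicant, which ends the game, or rejects the applicant for good.

\paragraph{Payoffs}
An applicant who attends gets $1-c$ if accepted and $-c$ if rejected. One who stays away gets 0. The administrator succeeds if she accepts the applicant with the highest of the $N$ abilities.

\paragraph{Information}
Applicant $n$ knows $\theta_n$ and the past outputs. The administrator sees only outputs and does not know $F$.

\paragraph{Strategies}
The administrator commits to measurable functions $\sigma=\{\sigma_n\}$, where $\sigma_n(y_1,\dots,y_n)$ is the probability of accepting applicant $n$. As in Li and Toda, indifferent applicants attend. Hence applicant $n$ attends if and only if $\theta_n$ lies in the \emph{attendance set}
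\[
A_n=\{\theta>0:\sigma_n(y_1,\dots,y_{n-1},\theta)\ge c\}.
\]
We call $\sigma$ a \emph{cutoff strategy} if $A_n$ is always empty or an interval unbounded above; its lower endpoint $\tau_n\in[0,\infty]$ is the \emph{cutoff}. This holds whenever a better performance never lowers the chance of acceptance, and in particular under full learning.

Let $\pi_N(\sigma,F)$ be the success probability. The \emph{guarantee} of $\sigma$ over a class $\cF$ is $\pi_N(\sigma,\cF)=\inf_{F\in\cF}\pi_N(\sigma,F)$. Full learning uses only ranks, so its guarantee is $\pi_N^*$ over every class.

\section{Descending cutoffs}

In this section we define the strategy and prove the two lemmas on which its analysis rests. Let
\[
b(t)=\begin{cases}
\exp(1/t-2) & \text{if $0<t\le1/2$},\\
\exp(2-1/(1-t)) & \text{if $1/2<t<1$},\\
0 & \text{if $t\ge1$}.
\end{cases}
\]
This function decreases from $\infty$ to 0. If $t$ is uniform on $(0,1)$ and $d>0$, then $d\,b(t)$ has density
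\[
w_d(v)=\frac{1}{v(2+|\log(v/d)|)^2},\qquad v>0,
\]
and differentiation shows that $w_d$ is decreasing.

\begin{defn}
The \emph{descending cutoff strategy} $\sigma^D$ proceeds in rounds $i=1,2,\dotsc$. Let $x_0=0$, $d_0=1$, and $T_i=N/(2i(i+1))$. The $t$-th applicant of round $i$ faces the cutoff
\[
x_{i-1}+d_{i-1}b(t/T_i).
\]
An output above the cutoff is accepted with probability $c$, and any other output is rejected. The round ends with the first output above the cutoff. This output is the new record $x_i$, and $d_i=x_i-x_{i-1}$.
\end{defn}

We call the excess of the cutoff over the record the \emph{premium}. Since $\sum_iT_i=N/2$, fewer than $N/2$ applicants face a positive premium. To analyze $\sigma^D$ we use its \emph{trial run}, in which the same applicants attend, nobody is accepted, and the sequence of applicants is infinite. The first lemma says that a round is unlikely to descend past a region that contains enough applicants.

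\begin{lem}\label{lem:sweep}
Suppose round $i$ of the trial run starts from $(x_{i-1},d_{i-1})=(x,d)$, and let $x<z<z'$. The conditional probability that it does not end at a cutoff of at least $z$ is at most
\[
\exp\left(1-T_i\,w_d(z'-x)\int_z^{z'}\bF(u)\diff u\right).
\]
\end{lem}

\begin{proof}
Let $t_0$ solve $x+d\,b(t_0)=z$, and put $f(t)=\bF(x+d\,b(t))$. The probability in question is at most $\exp(-\sum_{1\le t\le t_0T_i}f(t/T_i))$. Since $f$ is increasing and at most 1, the sum is at least
\[
T_i\int_0^{t_0}f(t)\diff t-1=T_i\int_z^\infty\bF(u)w_d(u-x)\diff u-1.
\]
Now use that $w_d$ is decreasing.
\end{proof}

The second lemma says that it is enough to get near the top in few rounds. The administrator need not recognize that she has done so.

\begin{lem}\label{lem:finish}
Let $a>0$ satisfy $R=N\bF(a)\ge1$. In the trial run, let $K$ be the first round with $x_K\ge a$, and let $\nu$ be the applicant who ends that round. Then
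\[
\pi_N(\sigma^D,F)\ge\frac{c}{\e R}\E\left[q^{K-1}\one\{\nu\le N\}\right].
\]
\end{lem}

\begin{proof}
Choose $a'\ge a$ with $\bF(a')=1/N$. Fix $n\le N$ and condition on a history $(y_1,\dots,y_{n-1})$ with all outputs below $a$. It determines the round $i$ and the cutoff $\tau$ of applicant $n$. This applicant attends and has ability above $a'$ with probability
\[
\min\{\bF(\tau),1/N\}\ge\frac1R\min\{\bF(\tau),\bF(a)\}=\frac1R\Pr(\nu=n\mid y_1,\dots,y_{n-1}).
\]
The abilities are conditionally independent. Each of the other $N-1$ is either observed to be below $a$, or conditioned to be below a cutoff, or unconditioned. Hence all of them are at most $a'$ with probability at least $(1-1/N)^{N-1}\ge1/\e$. In the actual game, the $i-1$ earlier attendees are rejected and applicant $n$ is accepted with probability $q^{i-1}c$. Summing over $n$ and averaging over histories gives the claim.
\end{proof}

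\section{Optimality of descending cutoffs}\label{sec:optimal}

Our first theorem imposes no shape on the tail. For $M\ge2$, let $\cD_M$ be the class of distributions on $(0,1]$ with a density bounded by $M$. Long proofs are collected in Appendix \ref{sec:proof}.

\begin{thm}\label{thm:density}
Fix $M\ge2$ and let $\kappa=\sqrt{2(\lambda-c)}$. As $N\to\infty$:
\begin{enumerate}
\item $\pi_N(\sigma^D,\cD_M)\ge\exp(-(\kappa+o(1))\sqrt{\log N})$.
\item Every cutoff strategy has $\pi_N(\sigma,\cD_M)\le\exp(-(\kappa-o(1))\sqrt{\log N})$, uniformly in $\sigma$.
\item There is $\kappa'>0$, depending only on $c$, such that for large $N$ every strategy has $\pi_N(\sigma,\cD_M)\le\exp(-\kappa'\sqrt{\log N})$.
\end{enumerate}
\end{thm}

The square root has the following explanation. When about $\e^\ell$ applicants are above the record, the administrator can afford to test about $\e^\ell$ cutoffs. To force an interview at this level, the distribution must hide these applicants in a fraction $\e^{-\ell}$ of the remaining range. The density bound allows a total compression of only $MN$, so the forced levels $\ell$ sum to at most $\log(MN)$. Each interview lowers $\ell$ by about 1 in any case, which leaves room for only of order $\sqrt{\log N}$ levels. We do not know whether $\kappa$ remains optimal when arbitrary attendance sets are allowed.

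Regularity of the tail helps much more. Let $Q(h)=F^{-1}(1-\e^{-h})$. Suppose that $Q$ is locally absolutely continuous on $[1,\infty)$, with derivative $r(h)$. Thus $r(h)$ is the inverse hazard rate of $F$ at $Q(h)$.

\begin{defn}
Let $C\ge1$ and $\alpha\ge 1$, and suppose $Q(1)\le C$.
\begin{enumerate}
\item $F$ has a \emph{regular tail}, written $F\in\cP_C$, if $1/C\le r(1)\le C$ and
\[
\frac{1}{C(1+t)^C}\le\frac{r(h+t)}{r(h)}\le C^{1+t}\qquad\text{for all $h\ge1$ and $t\ge0$}.
\]
\item $F$ has a \emph{finite endpoint with index $\alpha$}, written $F\in\cB_{\alpha,C}$, if $1/C\le\e^{h/\alpha}r(h)\le C$ for all $h\ge1$.
\end{enumerate}
\end{defn}

Every Pareto, lognormal, gamma, Weibull, or half-normal distribution belongs to $\cP_C$ for some $C$. The second condition says that the density is of order $(Q(\infty)-x)^{\alpha-1}$ near the endpoint. Uniform distributions have $\alpha=1$.

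\begin{thm}\label{thm:tail}
The following hold as $N\to\infty$, with suprema taken over all strategies.
\begin{enumerate}
\item For $C\ge15$, both $\pi_N(\sigma^D,\cP_C)$ and $\sup_\sigma\pi_N(\sigma,\cP_C)$ equal
\[
(1-c)^{(1+o(1))\log^*N}.
\]
\item For $\alpha\ge1$ and $C\ge2$, both $\pi_N(\sigma^D,\cB_{\alpha,C})$ and $\sup_\sigma\pi_N(\sigma,\cB_{\alpha,C})$ equal
\[
(\log N)^{-\lambda/\log(1+\alpha)+o(1)}.
\]
\end{enumerate}
\end{thm}

In case (i), an interview reduces the number of applicants above the record to a power of its logarithm. In case (ii), it roughly takes the $(1+\alpha)$-th root of that number. Part (i) also shows that no strategy has a guarantee over $\cP_C$ that stays bounded away from zero, although the decay is extremely slow.

All upper bounds are proved by drawing $F$ from a prior, so they also apply to an administrator who randomizes over the strategies concerned. They share the following accounting. Given thresholds $z_1\le\dots\le z_k$, let the \emph{tier} of an applicant be the number of thresholds that their ability reaches. Let $\nu_j$ be the first attendee of tier at least $j$, with $\nu_j=\infty$ if the game ends without one. Put
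\[
P_j=\Pr(\nu_j<\infty),\qquad P_j'=\Pr(\text{$\nu_j<\infty$ and $\nu_j$ has tier exactly $j$}).
\]

\begin{lem}\label{lem:account}
For any $\sigma$ and $F$, with $p=\bF(z_k)$,
\begin{align}
P_{j+1}&\le P_j-cP_j'\qquad(1\le j<k),\label{eq:step}\\
\pi_N(\sigma,F)&\le P_k+\e^{-Np}+p/c.\label{eq:top}
\end{align}
\end{lem}

\begin{proof}
If $\nu_j$ has tier $j$, this applicant is accepted with probability at least $c$, and then $\nu_{j+1}=\infty$. This gives \eqref{eq:step}.

Success requires that an applicant of tier $k$ attends, or that no applicant has tier $k$, or that a no-show of tier $k$ is accepted. Given the history before $n$, the last event occurs at $n$ with probability at most $p\,\sigma_n(y_1,\dots,y_{n-1},0)$. The game ends at $n$ with probability at least $c\,\sigma_n(y_1,\dots,y_{n-1},0)$. Summing over $n$ bounds the probability of the last event by $p/c$.
\end{proof}

\section{Return of the power law}

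We now let the density bound grow with $N$. The relative entropy
\[
H(s)=s\log\frac sc+(1-s)\log\frac{1-s}{1-c}
\]
decreases from $\lambda$ to 0 on $[0,c]$. Let $g:[0,\lambda]\to[0,c]$ be its inverse, extended by $g(u)=0$ for $u>\lambda$. For $\beta>0$ define
\begin{equation}
\psi(\beta)=\inf_{m>0}\left\{m\beta+\int_0^1g(mt)\diff t\right\}.\label{eq:psi}
\end{equation}

\begin{prop}\label{prop:psi}
The function $\psi$ is increasing and continuous, with $\psi(\beta)<c$ and $\lim_{\beta\to\infty}\psi(\beta)=c$. If $\beta\le(\lambda-c)/(2\lambda^2)$, then $\psi(\beta)=\kappa\sqrt\beta$.
\end{prop}

\begin{prop}\label{prop:rate}
Fix $\bar\beta>0$. Let $M=M_N\ge2$ satisfy $B:=\log(MN)\le\bar\beta L^2$, and put $\Psi=L\psi(B/L^2)$. As $N\to\infty$:
\begin{enumerate}
\item $-\log\pi_N(\sigma^D,\cD_M)\le\Psi+O(\log L)$.
\item $-\log\pi_N(\sigma,\cD_M)\ge(1-o(1))\Psi$, uniformly over cutoff strategies.
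\end{enumerate}
\end{prop}

For fixed $M$ we have $\Psi=\kappa\sqrt B$ for large $N$, which gives parts (i) and (ii) of Theorem \ref{thm:density}. At the other extreme we obtain the following.

\begin{thm}\label{thm:power}
Suppose $\log M_N/\log^2N\to\beta\in(0,\infty]$, and set $\psi(\infty)=c$. The best guarantee of a cutoff strategy over $\cD_{M_N}$ is $N^{-\psi(\beta)+o(1)}$. This rate is attained by $\sigma^D$ if $\beta<\infty$ and by full learning if $\beta=\infty$.
\end{thm}

\begin{proof}
For finite $\beta$, apply Propositions \ref{prop:psi} and \ref{prop:rate}. If $\beta=\infty$, then since $\cD_M$ increases with $M$, the guarantee is at most $N^{-\psi(\beta')+o(1)}$ for every finite $\beta'$. Let $\beta'\to\infty$ and use \eqref{eq:LT}.
\end{proof}

For example, let $c=0.1$. Full learning decays like $N^{-0.1}$. The leading terms for $\sigma^D$ are $\exp(-0.104\sqrt{\log N})$ for bounded densities, $(\log N)^{-0.152}$ for an endpoint of index 1, and $0.9^{\log^*N}$ for regular tails. These statements are asymptotic. We have not tuned $\sigma^D$ and make no claim for moderate $N$.

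\appendix

\section{Proofs}\label{sec:proof}

\subsection{Proof of Proposition \ref{prop:psi}}

We also record some formulas for later use. Define
\[
\phi(\Delta)=-\log(q+c\e^{-\Delta}),\qquad\Delta\ge0.
\]
This function is concave, with $\phi(\Delta)\le\min\{c\Delta,\lambda\}$. For $s\in(0,c)$, the maximum of $\phi(\Delta)-s\Delta$ is attained at $\Delta=\log\frac{c(1-s)}{s(1-c)}=-H'(s)$ and equals $H(s)$. Taking $s=g(u)$, we obtain
\begin{equation}
\phi(\Delta)\le u+\Delta g(u)\qquad\text{for all $u,\Delta\ge0$}.\label{eq:dual}
\end{equation}
For $u\in(0,\lambda)$, equality holds at $\Delta(u)=1/|g'(u)|$. The function $\Delta(u)$ is continuous and increases from 0 to $\infty$ on $(0,\lambda)$.

The derivative in $m$ of the objective in \eqref{eq:psi} is $\beta-\int_0^1t|g'(mt)|\diff t$. The integral decreases continuously and strictly from $\infty$ to 0. Hence there is a unique minimizer $m=m(\beta)$, and it decreases to 0 as $\beta\to\infty$. With $h=\min\{m,\lambda\}$,
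\begin{equation}
m^2\beta=\int_0^hu|g'(u)|\diff u,\qquad m\psi(\beta)=\int_0^h\bigl(g(u)+u|g'(u)|\bigr)\diff u.\label{eq:foc}
\end{equation}
The objective tends to $c$ as $m\to0$ and initially decreases, so $\psi(\beta)<c$. Also $\psi(\beta)\ge g(m(\beta))\to c$. As an infimum of increasing affine functions, $\psi$ is increasing and concave, hence continuous. Finally,
\[
\int_0^\lambda g(u)\diff u=\int_0^\lambda u|g'(u)|\diff u=\int_0^cH(s)\diff s=\frac{\lambda-c}{2}.
\]
If $\beta\le(\lambda-c)/(2\lambda^2)$, then $m=\sqrt{(\lambda-c)/(2\beta)}\ge\lambda$ solves the first equation in \eqref{eq:foc}, and the second gives $\psi(\beta)=\kappa\sqrt\beta$. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:rate}(i)}

Fix $F\in\cD_M$ and put $J=B^6$. We take $N$ large, independently of $F$; in particular $N>4J$. We construct a deterministic ladder and show that each round climbs at least one rung.

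\paragraph{The ladder}
Choose $x^*$ with $N\bF(x^*)=2J$. For $x\le x^*$ let $I(x)=N\int_x^{x^*}\bF(u)\diff u$, so that $I(x)\ge2J(x^*-x)$. Starting from $a_0=0$, define $a_{j+1}\in(a_j,x^*)$ by
\[
I(a_{j+1})=JD_j,\qquad\text{where $D_j=x^*-a_j$}.
\]
Then $D_{j+1}\le D_j/2$. Define $\ell_j\in[0,L]$ by $N\bF(a_j)=2J\e^{\ell_j}$, and let $k\ge1$ be the first index with $\ell_k\le\log2$. For $j<k$ we have $\bF(a_j)-\bF(x^*)>2J/N$, so the density bound gives $D_j\ge\e^{-B}$. In particular, $k\le2B$. Moreover,
\[
I(a_j)\ge N\bF(a_{j+1})(D_j-D_{j+1})\ge J\e^{\ell_{j+1}}D_j=\e^{\ell_{j+1}}I(a_{j+1}).
\]
Telescoping yields
\begin{equation}
\sum_{j=2}^k\ell_j\le\log\frac{I(a_1)}{I(a_k)}=\log\frac{D_0}{D_{k-1}}\le B.\label{eq:budget}
\end{equation}

\paragraph{One round}
Let $\delta=1/(MN^3)\ge\e^{-3B}$. Consider a round $i\le k$ that starts from $x\in[a_j,a_{j+1})$ with $j<k$, and from $d\in[\delta,1]$. Say that it \emph{fails} unless it ends at a cutoff of at least $a_{j+1}$ and with $d_i\ge\delta$. Apply Lemma \ref{lem:sweep} with $z=a_{j+1}$ and $z'=x^*$. We have $T_i\ge N/(12B^2)$ and $w_d(x^*-x)\ge w_d(D_j)\ge1/(D_j(2+3B)^2)$, and the integral equals $JD_j/N$. So the cutoff requirement is violated with probability at most
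\[
\exp\left(1-\frac{B^6}{12B^2(2+3B)^2}\right)\le N^{-2}.
\]
If it is met but $d_i<\delta$, then one of the first $N$ applicants of the round has ability in $(x,x+\delta)$. This has probability at most $NM\delta=N^{-2}$.

\paragraph{All rounds}
Let $\Delta_j=\ell_j-\ell_{j+1}$ and $V_j=\prod_{l=j}^{k-1}(q+c\e^{-\Delta_l})$, with $V_k=1$. Define an increasing function on $[a_1,\infty)$ by $v(x)=qV_{j+1}$ on $[a_j,a_{j+1})$ for $1\le j<k$, and $v(x)=1$ for $x\ge a_k$. Since $\bF(a_{j+1})/\bF(a_j)=\e^{-\Delta_j}$, backward induction gives $\E[v(\theta)\mid\theta>a_j]=V_j$. Hence $\E[v(\theta)\mid\theta>\tau]\ge V_j$ whenever $\tau\ge a_j$ and $\bF(\tau)>0$.

Let $K$ and $\nu$ be as in Lemma \ref{lem:finish} with $a=a_k$. We claim that if round $i\le j+1$ starts as in the previous paragraph, then the conditional expectation of
\[
q^{K-i}\one\{\text{none of the rounds $i,\dots,K$ fails}\}
\]
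is at least $V_{j+1}-2(k-j)N^{-2}$. We use backward induction on $j$. If round $i$ does not fail, the induction hypothesis bounds the expectation given $x_i$ below by $v(x_i)-2(k-j-1)N^{-2}$. Given that the round ends at cutoff $\tau$, the record $x_i$ has distribution $F$ conditioned to exceed $\tau$. Therefore
\[
\E[v(x_i)\one\{\text{round $i$ does not fail}\}]\ge(1-N^{-2})V_{j+1}-N^{-2},
\]
and the claim follows.

If no round fails, all premiums up to $\nu$ are positive, so $\nu\le N$. Also $V_1\ge\e^{-c\ell_1}\ge N^{-c}$, so $V_1-2kN^{-2}\ge V_1/2$. Lemma \ref{lem:finish} with $R\le4J$ gives
\[
-\log\pi_N(\sigma^D,F)\le\sum_{j=1}^{k-1}\phi(\Delta_j)+O(\log B).
\]
The term $j=1$ is at most $\lambda$. Let $\mu=m(B/L^2)/L$. By \eqref{eq:dual}, \eqref{eq:budget}, and the monotonicity of $g$,
\[
\sum_{j=2}^{k-1}\phi(\Delta_j)\le\sum_{j=2}^{k-1}\bigl(\mu\ell_j+\Delta_jg(\mu\ell_j)\bigr)\le\mu B+\int_0^Lg(\mu t)\diff t=\Psi.
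\]
Since $\log B=O(\log L)$, the proof is complete. \hfill\qedsymbol

\subsection{Proof of Proposition \ref{prop:rate}(ii)}

From now on, in upper bounds, $F$ is random and $P_j,P_j'$ include the average over $F$. Acceptance decisions are implemented by independent uniform coins. The \emph{$l$-truncated play} uses the same abilities and coins as the actual play, except that applicants of tier above $l$ always stay away. The two plays coincide until $\nu_{l+1}$. Once a play has ended, we take its attendance sets to be empty.

\paragraph{The levels}
Let $m=m(B/L^2)\ge m(\bar\beta)$, $h=\min\{m,\lambda\}$, and $\mu=m/L$. By \eqref{eq:foc},
\[
\mu^2B=\int_0^hu|g'(u)|\diff u,\qquad\mu\Psi=\int_0^h\bigl(g(u)+u|g'(u)|\bigr)\diff u.
\]
Both integrals lie between positive constants, so $1/\mu$ and $\Psi$ are of order $\sqrt B$.

Fix a small $\eta>0$. Start from the level $\eta/\mu$ and repeatedly replace $\ell$ by $\ell+\Delta(\mu\ell)$, keeping the levels with $\mu\ell\le h-\eta$. Label them $\ell_1>\dots>\ell_k=\eta/\mu$, and put $\Delta_j=\ell_j-\ell_{j+1}$. On $[\eta,\lambda-\eta]$ the function $\Delta(u)$ is continuous and positive. So $k$ and $\ell_1$ are $O(\sqrt B)$, and the points $\mu\ell_j$ form a partition with mesh $O(\mu)$. By Riemann sums and the equality case of \eqref{eq:dual},
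\begin{align*}
\mu^2\sum_{j=1}^k\ell_j&=\int_\eta^{h-\eta}u|g'(u)|\diff u+o(1),\\
\mu\sum_{j=1}^{k-1}\phi(\Delta_j)&=\int_\eta^{h-\eta}\bigl(g(u)+u|g'(u)|\bigr)\diff u+o(1).
\end{align*}
The last integrand equals $\phi(\Delta(u))/\Delta(u)\le c$. Thus for some $\eta'>0$ and all large $N$,
\begin{equation}
\sum_{j=1}^k\ell_j\le(1-\eta')B,\qquad\sum_{j=1}^{k-1}\phi(\Delta_j)\ge\Psi-3\eta/\mu.\label{eq:levels}
\end{equation}

\paragraph{The prior}
Fix $\epsilon\in(0,q/2)$. Let $p_j=\e^{\ell_j}/N$, which is below 1 because $\ell_1<m/\mu=L$. Let $G_1=1/4$ and $G_{j+1}=\epsilon\e^{-\ell_j}G_j/3$. Draw $\omega_j$ uniformly from $[0,G_j]$, independently for $j=1,\dots,k$. With $\xi_n$ i.i.d.\ uniform on $(0,1)$, set
\[
\theta_n=U(\xi_n),\qquad U(\xi)=\frac{1-\xi}{M}+\sum_{j:\,\xi\le p_j}\omega_j.
\]
Then $F\in\cD_M$. Use the thresholds $z_j=U(p_j)$, so that applicant $n$ has tier at least $j$ if and only if $\xi_n\le p_j$. The $l$-truncated play does not depend on $\omega_{l+1},\dots,\omega_k$.

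By \eqref{eq:levels}, $G_k\ge\exp(-(1-\eta')B-O(\sqrt B))$, whereas $p_1/M=\exp(-B+O(\sqrt B))$. So $p_1/M\le G_k$ for large $N$. For $j<k$, the inequality $0<\bF(\tau)<p_j$ then forces $z_j<\tau<z_j+3G_{j+1}$. For $0\le l<j$, the threshold $z_j$ is $\omega_{l+1}$ plus terms independent of $\omega_{l+1}$. Hence for every $\tau$,
\begin{equation}
\E\left[\bF(\tau)\one\{\bF(\tau)<p_j\}\mid\omega_1,\dots,\omega_l\right]\le p_j\frac{3G_{j+1}}{G_{l+1}}=\frac{\epsilon G_j}{NG_{l+1}}\le\frac{\epsilon^{j-l}}{N}.\label{eq:hidden}
\end{equation}

\paragraph{The recursion}
Fix a cutoff strategy and $1\le j<k$. Let $e_j$ be the probability that $\nu_j<\infty$ and $\bF(\tau_{\nu_j})<p_j$. If instead $\nu_j$ arrives when $\bF(\tau_n)\ge p_j$, then $\xi_n$ is conditionally uniform on $(0,p_j)$. Thus $P_j'\ge(1-\e^{-\Delta_j})(P_j-e_j)$, and \eqref{eq:step} gives
\[
P_{j+1}\le\e^{-\phi(\Delta_j)}P_j+e_j.
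\]

To bound $e_j$, we split its event according to $n=\nu_j$ and the highest tier $l<j$ among earlier attendees, with $l=0$ if there are none. On this event the actual play agrees with the $l$-truncated play before $n$. Let $\tau_n^l$ be the cutoff in the truncated play. Let $E_{l,n}$ be the event that the truncated play is still running at $n$ and, if $l\ge1$, has had an attendee of tier $l$. Then
\[
e_j\le\sum_{l=0}^{j-1}\sum_{n=1}^N\E\left[\one_{E_{l,n}}\bF(\tau_n^l)\one\{\bF(\tau_n^l)<p_j\}\right].
\]
Both $E_{l,n}$ and $\tau_n^l$ are determined by $\omega_1,\dots,\omega_l$, the earlier $\xi$'s, and the coins. Furthermore $\Pr(E_{l,n})\le P_l$, where $P_0=1$. Indeed, if the truncated play has an attendee of tier $l$, then the actual play either has the same attendee or has had one of higher tier. Therefore \eqref{eq:hidden} yields $e_j\le\sum_{l<j}\epsilon^{j-l}P_l$.

Put $\Pi_0=\Pi_1=1$ and $\Pi_{j+1}=(\e^{-\phi(\Delta_j)}+2\epsilon/q)\Pi_j$. Since $\e^{-\phi}\ge q$, we have $\Pi_l\le q^{l-j}\Pi_j$ for $l\le j$. If $P_l\le\Pi_l$ for all $l\le j$, then $e_j\le\Pi_j\sum_{i\ge1}(\epsilon/q)^i\le2\epsilon\Pi_j/q$, so $P_{j+1}\le\Pi_{j+1}$. By induction and \eqref{eq:levels},
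\[
P_k\le\Pi_k\le\exp\left(-\Psi+3\eta/\mu+2k\epsilon/q^2\right).
\]
It remains to bound the other terms in \eqref{eq:top}. We have $Np_k=\e^{\eta/\mu}\ge\Psi$ for large $N$. If $\eta\le q\,m(\bar\beta)$, then $\ell_k\le qL$ and $p_k\le N^{-c}\le\e^{-\Psi}$. Now let $N\to\infty$, then $\epsilon\to0$, and then $\eta\to0$. \hfill\qedsymbol

\subsection{Proof of Theorem \ref{thm:density}}

Only part (iii) remains. An arbitrary attendance set can be chosen to step over a cluster of applicants at a known scale. We therefore place a cluster at every scale and show that no set can step over most of them.

For a Borel set $A\subset[0,1)$ and a point $y$, let $I$ be the dyadic interval of length $2^{-s}$ that contains $y$. Call digit $s$ \emph{balanced} for $(A,y)$ if the $s$-th binary digit of $y$ is 1 and the relative measure of $A$ in the left sibling of $I$ is at least a quarter of its relative measure in $I$.

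\begin{lem}\label{lem:balanced}
Let $I_0$ be a dyadic interval of length $2^{-s_0}$. The points $y\in A\cap I_0$ for which at most $S/40$ of the digits $s_0+1,\dots,s_0+S$ are balanced have relative measure at most $\e^{-S/30}$ in $I_0$.
\end{lem}

\begin{proof}
Let $Z(y)$ count these balanced digits, and let $f$ be the relative measure of $A$ in $I_0$. We show by induction on $S$ that the average of $\one_A2^{-Z}$ over $I_0$ is at most $0.9^{S/2}\sqrt f$. The case $S=0$ is clear. Let $f^0$ and $f^1$ be the relative measures of $A$ in the left and right halves of $I_0$. Put $t=1/2$ if $f^0\ge f^1/4$, and $t=1$ otherwise. The induction step is the inequality
\[
\frac{\sqrt{f^0}+t\sqrt{f^1}}{2}\le\sqrt{0.9}\,\sqrt{\frac{f^0+f^1}{2}}.
\]
For $t=1/2$ this follows from the Cauchy--Schwarz inequality. For $t=1$, the ratio of the left side to the right side is increasing in $f^0/f^1\in[0,1/4]$ and equals 1 at $1/4$. Markov's inequality now gives the bound $2^{S/40}0.9^{S/2}\le\e^{-S/30}$.
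\end{proof}

\paragraph{The prior}
Let $k=\lfloor\sqrt{L/90}\rfloor$, $S=90k$, and $m_j=2^{2k-j}/N$. Divide $\{1,\dots,kS\}$ into $k$ consecutive blocks of length $S$. Independently for each applicant, draw a \emph{type}: each $s$ in block $j$ has probability $m_j/S$, and the remaining probability goes to type 0. Let $\omega_1,\dots,\omega_{kS}$ be independent fair bits.

Type 0 has ability uniform on $(0,1/2)$. If $\omega_s=0$, type $s$ has this ability distribution too, and is called a \emph{dud}. Identify $[1/2,1)$ affinely with $[0,1)$. If $\omega_s=1$, type $s$ has ability uniform on the dyadic interval with digits $\omega_1,\dots,\omega_{s-1},0$. Since $2^{kS}\le N^{0.7}$, we have $F\in\cD_2$ for large $N$. Among non-duds, a higher type means a higher ability. We can therefore choose thresholds so that tier $j\ge1$ consists of the non-duds in block $j$.

Each attendee is accepted with probability at least $c$, so the expected number of attendees is at most $1/c$. Each is a dud with conditional probability at most $2\cdot4^k/N$. At the cost of an error $O(4^k/N)$ in $P_k$, we may thus assume that duds always stay away. This does not affect \eqref{eq:step}.

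Fix any strategy. The play in which all types $s$ and higher also stay away depends on $\omega$ only through $\omega_1,\dots,\omega_{s-1}$. We will use the following fact. Given $\omega_1,\dots,\omega_s$ and a type $s'>s$, the probability of being a non-dud with ability in $A$ is at most the relative measure of $A$ in the interval with digits $\omega_1,\dots,\omega_s$. Indeed, it equals the relative measure of the part of $A$ whose $s'$-th digit is 0.

\paragraph{One digit}
Fix $j<k$ and $s$ in block $j$. Let $E$ be the event that $\nu_j<\infty$ and $\nu_j$ has tier above $j$, so $\Pr(E)=P_j-P_j'$. Let $\nu$ be the first attendee of type at least $s$, and let $\gamma_s$ be the probability that $\nu$ exists and has type $s$. On $E$ we have $\nu=\nu_j$.

Let $\cG_n$ be generated by $\omega_1,\dots,\omega_s$ and the history before $n$ of the play in which types $s$ and higher stay away. Let $f_n^0$ and $f_n^1$ be the relative measures of the attendance set of that play in the intervals with digits $\omega_1,\dots,\omega_{s-1},0$ and $\omega_1,\dots,\omega_{s-1},1$. Put $W_n=\Pr(\nu\ge n\mid\cG_n)$. Then
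\[
\gamma_s=\frac{m_j}{S}\sum_{n=1}^N\E\left[\omega_sW_nf_n^0\right].
\]
Let $\delta=1/81$. The blocks above $j$ have total probability at most $m_j$. By the fact above, the probability that $E$ occurs, $W_\nu\ge\delta$, and digit $s$ is balanced for $(A_\nu,\theta_\nu)$ is at most
\[
m_j\sum_{n=1}^N\E\left[\omega_s\one\{W_n\ge\delta,\ f_n^0\ge f_n^1/4\}f_n^1\right]\le\frac{4S}{\delta}\gamma_s.
\]
Let $\zeta$ be the first $n\le N$ with $W_n<\delta$. Since $\{\zeta=n\}\in\cG_n$, we have $\Pr(\zeta=n,\nu\ge n)\le\frac{\delta}{1-\delta}\Pr(\zeta=n,\nu<n)$. Summing over $n$ gives $\Pr(\nu<\infty,W_\nu<\delta)\le P_j/80$. Hence
\begin{equation}
\Pr(\text{$E$, and digit $s$ is balanced for $(A_{\nu_j},\theta_{\nu_j})$})\le324S\gamma_s+P_j/80.\label{eq:digit}
\end{equation}

\paragraph{One block}
The events that define $\gamma_s$, for $s$ in block $j$, concern distinct attendees, and each implies that $\nu_j$ has tier $j$. The expected number of attendees from $\nu_j$ on is at most $1/c$, so $\sum_s\gamma_s\le P_j'/c$.

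Next, condition on the bits before block $j$ and on the $(j-1)$-truncated play before $n$. This fixes the attendance set at $n$ in that play. By Lemma \ref{lem:balanced} and the fact above, summed over $n$, the probability that $E$ occurs with at most $S/40$ balanced digits in block $j$ is at most $Nm_j\e^{-S/30}\le\e^{-k}$. Summing \eqref{eq:digit} over the block therefore gives
\[
\frac{S}{40}\left(P_j-P_j'-\e^{-k}\right)\le\frac{324S}{c}P_j'+\frac{S}{80}P_j.
\]
Thus $P_j'\ge\gamma(P_j-2\e^{-k})$ with $\gamma=1/(2+25920/c)$. By \eqref{eq:step}, we obtain $P_k\le(1-c\gamma)^{k-1}+2\e^{-k}$.

Finally, $\bF(z_k)\le m_k$, and $N\bF(z_k)\ge2^k/S$ unless all bits in block $k$ are 0. By \eqref{eq:top}, the average success probability is at most
\[
(1-c\gamma)^{k-1}+2\e^{-k}+2^{-S}+\exp(-2^k/S)+O(4^k/N).
\]
Since $k$ is of order $\sqrt{\log N}$ and $\cD_2\subset\cD_M$, part (iii) follows. \hfill\qedsymbol

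\subsection{Proof of Theorem \ref{thm:tail}}

We refer to the two classes as $\cP$ and $\cB$. The constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $C$ and $\alpha$.

\subsubsection*{The guarantee of $\sigma^D$}

For $\cP$, let $\rho=0$ and $k=\log^*N$. For $\cB$, let $\rho=1/(1+\alpha)$, fix $\rho'\in(\rho,1)$, and let $k=\lceil\log L/\log(1/\rho')\rceil$. Define
\begin{equation}
\ell_0=L,\qquad\ell_{i+1}=\rho\ell_i+(C+3)\log\ell_i+3\log k.\label{eq:recursion}
\end{equation}
The right side is increasing in $\ell_i$, so for large $N$ we have $L-2\ge\ell_1\ge\dots\ge\ell_k\ge3\log k$. We claim that $\ell_k=O(\log k)$. For $\cP$, let $t_0=L$ and $t_{i+1}=\max\{1,\log t_i\}$. For large $k$, induction gives $\ell_i\le4t_i\log k$, and $t_k=1$. For $\cB$, the claim follows from $\ell_{i+1}\le\rho'\ell_i+O(\log k)$.

Put $a_i=Q(L-\ell_i)$ for $i\ge1$. In the trial run let $h_i=-\log\bF(x_i)$. Call round $i$ \emph{good} if $x_i\ge a_i$ and $h_i\ge h_{i-1}+k^{-2}$. Given the cutoff $\tau$ at which the round ends, $\bF(x_i)/\bF(\tau)$ is uniform on $(0,1)$. So the second requirement is violated with probability at most $k^{-2}$.

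Suppose $0\le i<k$, rounds $1,\dots,i$ are good, and $x_i<a_{i+1}$. (If $x_i\ge a_{i+1}$, the first requirement for round $i+1$ is automatic.) Let $h=L-\ell_{i+1}+1$, $z=a_{i+1}=Q(h-1)$, and $z'=Q(h)$. We claim that
\begin{equation}
\frac{z'-z}{z'-x_i}\gtrsim\begin{cases}\ell_i^{-C-1}&\text{for $\cP$},\\ \e^{-(\ell_i-\ell_{i+1})/\alpha}&\text{for $\cB$},\end{cases}
\qquad\left|\log\frac{z'-x_i}{d_i}\right|\lesssim\ell_i.\label{eq:geometry}
\end{equation}
In both classes $r$ varies by a bounded factor on intervals of length 1. Thus $z'-z\asymp r(h)$, and for $i\ge1$ goodness gives $d_i\ge Q(h_i)-Q(h_i-k^{-2})\gtrsim k^{-2}r(h_i)$.

For $\cP$, integrating the lower bound on $r(h+t)/r(h)$ gives
\[
Q(u)-Q(u-t)\lesssim(1+t)^{C+1}r(u),\qquad Q(u)\lesssim u^{C+1}r(u)
\]
for $u\ge1$ and $0\le t\le u-1$. Hence $r(h)\lesssim z'-x_i\lesssim\ell_i^{C+1}r(h)$, which proves the first bound. For $i\ge1$ we likewise have $d_i\lesssim\ell_{i-1}^{C+1}r(h_i)$. Since $0\le h-h_i\le\ell_i$, we also have $|\log(r(h)/r(h_i))|\lesssim\ell_i$. The second bound follows because $\log\ell_{i-1}$ and $\log k$ are at most $\ell_i$. For $i=0$ it holds because $d_0=1$ and $|\log z'|\lesssim L$.

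For $\cB$, we have $Q(\infty)\asymp1$ and $Q(\infty)-Q(u)\asymp\e^{-u/\alpha}$ for $u\ge1$. Hence
\[
\e^{(\ell_{i+1}-L)/\alpha}\asymp z'-z\le z'-x_i\lesssim\e^{(\ell_i-L)/\alpha},
\]
which proves the first bound. For $i\ge1$ we have $k^{-2}\e^{-L/\alpha}\lesssim d_i\lesssim\e^{(\ell_{i-1}-L)/\alpha}$, and the second bound follows from $\ell_{i-1}\le\ell_i/\rho$. For $i=0$ it holds because $z'\asymp1$. This proves \eqref{eq:geometry}.

Since $T_{i+1}\ge N/(4k^2)$ and $\bF\ge\e^{\ell_{i+1}-1}/N$ on $[z,z']$, we obtain from \eqref{eq:geometry} and \eqref{eq:recursion}
\[
T_{i+1}w_{d_i}(z'-x_i)\int_z^{z'}\bF(u)\diff u\gtrsim\frac{\e^{\ell_{i+1}}}{k^2\ell_i^2}\cdot\frac{z'-z}{z'-x_i}\gtrsim k.
\]
For $\cB$, the last step uses $(1+1/\alpha)\rho=1/\alpha$. By Lemma \ref{lem:sweep}, round $i+1$ is good with conditional probability $1-O(k^{-2})$.

Define $K$ and $\nu$ as in Lemma \ref{lem:finish} with $a=a_k$. With probability $1-O(1/k)$ all rounds up to $\min\{K,k\}$ are good, and then $K\le k$. In each round up to $K$, an applicant who faces a zero premium attends with probability at least $\bF(a_k)\ge k^3/N$. The expected number of such applicants in the rounds up to $\min\{K,k\}$ is therefore at most $N/k^2$. Fewer than $N/2$ applicants face a positive premium, so $\Pr(K\le k,\nu\le N)\ge1/2$ for large $N$. Lemma \ref{lem:finish} with $R=\e^{\ell_k}$ gives
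\[
\pi_N(\sigma^D,F)\ge q^kk^{-O(1)},
\]
uniformly over the class. This is the claimed guarantee for $\cP$. For $\cB$, let $\rho'\downarrow\rho$.

\subsubsection*{The upper bound}

Fix $\epsilon\in(0,c)$. Define
\begin{align*}
&\Lambda=\log^*N, &&\Phi(\ell)=\e^{2\ell}, &&\chi(h)=1 &&\text{for $\cP$},\\
&\Lambda=\log L, &&\Phi(\ell)=(1+\alpha+\epsilon)\ell, &&\chi(h)=\e^{-h/\alpha} &&\text{for $\cB$}.
\end{align*}
Let $k$ be the largest integer such that the $(k-1)$-fold iterate of $\Phi$ at $\Lambda^2$ is at most $L$. Put $\ell_k=\Lambda^2$, $\ell_j=\Phi(\ell_{j+1})$ for $1<j<k$, and $\ell_1=L\ge\Phi(\ell_2)$. For $\cB$ we have $k=(1+o(1))\log L/\log(1+\alpha+\epsilon)$. For $\cP$, the inequality $4\Phi(\ell)\le\e^{4\ell}$ for $\ell\ge1$ shows that $k\ge\log^*N-\log^*(4\Lambda^2)-O(1)=(1-o(1))\log^*N$.

\paragraph{The prior}
Let $h_j=L-\ell_j$ and $h_{k+1}=\infty$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[1,2]$. Put $\omega(h)=\omega_j$ on $[h_j,h_{j+1})$ and
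\[
X(h)=\int_0^h\omega(t)\chi(t)\diff t.
\]
Set $Q=\e^X$ for $\cP$ and $Q=X$ for $\cB$. In the first case $r=\omega Q$, so $\e^t/2\le r(h+t)/r(h)\le2\e^{2t}$ and $F\in\cP_{15}$. In the second case $F\in\cB_{\alpha,2}$.

Write $\theta_n=Q(Z_n)$ with $Z_n$ i.i.d.\ standard exponential, and use the thresholds $z_j=Q(h_j)$. The $(j-1)$-truncated play does not depend on $\omega_j,\dots,\omega_k$. From now on we measure abilities and attendance sets on the scale of $X$, and $|\cdot|$ denotes Lebesgue measure on that scale.

\paragraph{One attendance set}
Fix $j<k$, the values $\omega_1,\dots,\omega_{j-1}$, and a Borel set $A$. Given all of $\omega$, let $f$ be the probability that an applicant lies in $A$ and has tier $j$, and let $f'$ be the probability that an applicant lies in $A$ and has tier above $j$. Put $p=\e^{-h_{j+1}}$, $\chi_*=\chi(h_{j+1})$, and $D=\int_{h_j}^{h_{j+1}}\chi(t)\diff t$. We claim that
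\begin{equation}
\E\left[f'\one\{f'>\epsilon f\}\mid\omega_1,\dots,\omega_{j-1}\right]\le\frac{4p\chi_*}{\epsilon D}.\label{eq:unfair}
\end{equation}
Tier $j$ occupies an interval $[a,W)$, where $a=X(h_j)$ is fixed and $W=a+\omega_jD$ has density at most $1/D$. The function $\e^{-h}/\chi(h)$ is nonincreasing because $\alpha\ge1$. Hence the density of abilities on $[a,W)$ is at least $p/(2\chi_*)$. Since $f'\le p$, the inequality $f'>\epsilon f$ forces
\[
W\le W^*:=\sup\{x:|A\cap[a,x)|\le2\chi_*/\epsilon\},
\]
where $W^*$ is nonrandom and may be infinite. An applicant of tier above $j$ is located at $W+Y$, where $Y\ge0$ is independent of $W$ and $\E Y\le2\chi_*$. The left side of \eqref{eq:unfair} is therefore at most
\[
p\Pr(W\le W^*,\ W+Y\in A)\le\frac pD\E\bigl|A\cap[a,W^*+Y)\bigr|\le\frac pD\left(\frac{2\chi_*}{\epsilon}+2\chi_*\right),
\]
which proves the claim.

\paragraph{The recursion}
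Fix any strategy. Let $f_n$ and $f_n'$ be the above quantities for the $n$-th attendance set of the $(j-1)$-truncated play. By \eqref{eq:unfair},
\[
P_j-P_j'=\sum_{n=1}^N\E[\one\{\nu_j\ge n\}f_n']\le\epsilon\sum_{n=1}^N\E[\one\{\nu_j\ge n\}f_n]+e_j=\epsilon P_j'+e_j,
\]
where $e_j=4\e^{\ell_{j+1}}\chi_*/(\epsilon D)$. Together with \eqref{eq:step}, this gives $P_{j+1}\le(q+\epsilon)P_j+e_j$.

For $\cP$ we have $D=\ell_j-\ell_{j+1}\ge\e^{2\ell_{j+1}}/2$, so $e_j\le8\e^{-\Lambda^2}/\epsilon$. For $\cB$ and large $N$ we have $D\ge\e^{-h_j/\alpha}/2$, so
\[
e_j\le\frac8\epsilon\exp\left(\ell_{j+1}-\frac{\ell_j-\ell_{j+1}}{\alpha}\right)\le\frac8\epsilon\e^{-\epsilon\Lambda^2/\alpha}.
\]
Iterating the recursion and using \eqref{eq:top} with $N\bF(z_k)=\e^{\Lambda^2}$, we find that the average success probability is at most
\[
(q+\epsilon)^{k-1}+\frac{\max_je_j}{c-\epsilon}+\exp(-\e^{\Lambda^2})+\frac{\e^{\Lambda^2}}{cN}.
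\]
Since $k=O(\Lambda)$, the first term dominates. Letting $N\to\infty$ and then $\epsilon\to0$ gives the claimed exponents. \hfill\qedsymbol

\end{document}
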